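# An Isoperimetric Inequality for Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sender with an indefinite quadratic objective over posterior means can improve on both no disclosure and full disclosure. We ask how small the two gains can be at the same time. In every dimension, a bound on the prior density yields a sharp lower bound on a weighted geometric mean of the gains. Equality holds exactly for uniform priors on ellipsoids that are aligned with the objective. For centrally symmetric priors, elliptical symmetrization never raises this mean.

In the Rayo–Segal model, we determine the exact lower and upper limits of the value of persuasion given a covariance matrix and a density bound. When the prior is uniform on a planar convex set, the area of the set determines the geometric mean of the gains up to a factor of 1.21.

## 1 Introduction

Dworczak and Kolotilin (2024) use prices on states to analyze the persuasion problem of Kamenica and Gentzkow (2011). They characterize when full disclosure and no disclosure are optimal. They also describe the optimal signal in the quadratic model of Rayo and Segal (2010): it pools states along line segments whose means form an increasing curve. That curve is rarely available in closed form, so the description does not say how much the Sender gains by using it.

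In this paper, we ask whether the two trivial policies can both be nearly optimal, and which priors come closest to making them so. Either policy alone can be nearly optimal on a state space of any given volume, because the state space can be thin in the directions the Sender wants to hide, or in those she wants to reveal. We show that the two gains nevertheless obey a sharp trade-off, governed by volume, and that ellipsoids are the only extremal shapes (Section 3). The result covers every nondegenerate indefinite quadratic objective in every dimension. It assumes no symmetry, smoothness, or convexity.

The inequality extends to a symmetrization principle (Section 4). If the prior is centrally symmetric, replacing its upper level sets by suitable ellipsoids of equal volume weakly lowers the mean gain. Unlike the first result, this one can fail for asymmetric priors. We then specialize to the Rayo–Segal model and obtain explicit, sharp bounds on the value (Section 5).

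Earlier work bounds the value from above or computes it for special priors. Tamura (2018) gives an upper bound in terms of the prior covariance matrix and shows that Gaussian priors attain it. Malamud and Schrimpf (2021) extend his solution to elliptical priors, and Dworczak and Kolotilin (2024, Proposition 3) characterize the planar priors for which linear disclosure is optimal. Kramkov and Xu (2019) and Kramkov and Sîrbu (2022) develop the duality for quadratic objectives on which we build. To our knowledge, the isoperimetric question has not been posed before. One of our tools, a volume comparison for surfaces, follows a method used by Chen, Li, Xi, and Xu (2026) for Blaschke–Santaló inequalities. We identify this and other borrowed ideas where they appear.

## 2 Model

A *prior* $\mu$ is a probability measure on $\mathbb R^N$ with a density $f$ and finite second moments. Its covariance matrix is $\Sigma$. A *signal* is a joint distribution $\pi$ of a posterior mean $x$ and a state $\omega\sim\mu$ such that $\mathbb E[\omega\mid x]=x$. The objective is $v(x)=x\cdot\Lambda x$, where $\Lambda$ is symmetric with $k\ge1$ positive and $m\ge1$ negative eigenvalues, and $k+m=N$. The value of persuasion is
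$$\widehat V(\mu)=\max_\pi\ \mathbb E_\pi[v(x)].$$
The gains over no disclosure and over full disclosure are, respectively,
$$A(\mu)=\widehat V(\mu)-v(\mathbb E[\omega]),\qquad B(\mu)=\widehat V(\mu)-\mathbb E[v(\omega)].$$
Both are nonnegative and invariant under translations of the prior. We study the *mean gain*
$$G(\mu)=\Big(\frac{A(\mu)}{k}\Big)^{k/N}\Big(\frac{B(\mu)}{m}\Big)^{m/N}.$$
Since $A-B=\operatorname{tr}(\Lambda\Sigma)$, a lower bound on $G$ gives a lower bound on the value.

We write $|K|$ for the volume of a set $K$, $\kappa_d$ for the volume of the unit ball of $\mathbb R^d$, and $t_+=\max\{t,0\}$.

**Normalization.** A linear change of coordinates brings the objective to the form
$$v(s,s')=|s|^2-|s'|^2,\qquad (s,s')\in\mathbb R^k\times\mathbb R^m. \tag{2.1}$$
It preserves the gains and multiplies volumes by $|\det\Lambda|^{1/2}$. We state the theorems for general $\Lambda$ and prove them under (2.1). Let $\langle x,y\rangle=x\cdot\Lambda y$, and let $\perp$ denote orthogonality for this form. If $v$ is positive definite on a $k$-dimensional subspace $T$, it is negative definite on $T^\perp$. We treat $T^\perp$ as a Euclidean space with norm $\|y\|^2=-v(y)$ and the corresponding Lebesgue measure $dy$.

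**Balanced ellipsoids.** For such a subspace $T$ and numbers $a,b,r>0$, let
$$\mathcal E(T,a,b,r)=\{x+y:\ x\in T,\ y\in T^\perp,\ a\,v(x)+b\|y\|^2<r^2\}.$$
We call translates of these sets *balanced ellipsoids*. When $N=2$, every ellipse is balanced, by simultaneous diagonalization.

Under (2.1), this ellipsoid has volume $\kappa_Nr^N(a^km^0b^m)^{-1/2}$, that is, $\kappa_Nr^N(a^kb^m)^{-1/2}$. If the prior is uniform on it, revealing the $T$-component of the state is optimal: the posterior mean then has the largest possible variance along $T$ and none along $T^\perp$. Hence
$$A=\frac{k\,r^2}{a(N+2)},\qquad B=\frac{m\,r^2}{b(N+2)}. \tag{2.2}$$

**Prices.** Jensen's inequality gives *weak duality*: $\widehat V(\nu)\le\int p\,d\nu$ for every prior $\nu$ and every convex $p\ge v$. If $S$ is the graph of a 1-Lipschitz map $u:\mathbb R^k\to\mathbb R^m$, then
$$p_S(\omega)=\sup_{x\in S}\{2\langle x,\omega\rangle-v(x)\}$$
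is such a function, possibly taking the value $+\infty$. For $x\in S$, the *pooling region* $\Gamma_x$ is the set of states at which $x$ attains the supremum. It is closed and convex, because
$$x+y\in\Gamma_x\iff 2\langle y,w\rangle\le v(w)\ \text{ for all } w\in S-x. \tag{2.3}$$

We use *strong duality* in the form proved by Kramkov and Sîrbu (2022, Theorem 2.5 and Example 2.4), which allows unbounded states. An optimal signal exists, and some graph $S$ as above satisfies $\widehat V(\mu)=\int p_S\,d\mu$. For any such $S$ and any optimal signal, almost surely
$$x\in S,\qquad \omega\in\Gamma_x,\qquad x-\delta(\omega-x)\in\Gamma_x\ \text{ for some }\delta>0. \tag{2.4}$$

## 3 Isoperimetry

**Theorem 1 (Isoperimetric Inequality).** *If $f\le M$, then*
$$G(\mu)\ \ge\ \frac{|\det\Lambda|^{1/N}}{(N+2)\,(\kappa_NM)^{2/N}}. \tag{3.1}$$
*Equality holds if and only if $\mu$ is uniform on a balanced ellipsoid of volume $1/M$.*

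In particular, among uniform priors on state spaces of a given volume, balanced ellipsoids are exactly those that minimize the mean gain. The theorem also describes all possible pairs of gains. By (2.2), every positive pair $(A,B)$ satisfying (3.1) arises from a balanced ellipsoid of volume at least $1/M$.

To prove the theorem, we put it in linear form. For $a,b>0$, define $r$ by $\kappa_Nr^N(a^kb^m)^{-1/2}=1/M$. We will show that
$$aA+bB\ \ge\ \frac{Nr^2}{N+2}. \tag{3.2}$$
This implies (3.1), because the infimum of $aA+bB$ subject to $a^kb^m=1$ is $NG$.

The idea is that small gains leave too little room for the prior. If $B$ is small, states lie close to the surface $S$ of posterior means. If $A$ is small, the posterior means occupy a small part of $S$. Bending $S$ might seem to create more room, either around the surface or along it. Three lemmas show that it does neither.

Fix an optimal signal and an optimal graph $S$. The form $v$ induces an area measure $\sigma$ on $S$, given at $x=(s,u(s))$ by
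$$d\sigma=\sqrt{\det\big(I-Du(s)^{\mathsf T}Du(s)\big)}\;ds.$$

**Lemma 1 (Pooling Coordinates).** *There are a Borel set $E\subset\{f>0\}$ with $\mu(E)=1$ and Borel maps $\chi:E\to S$ and $J:E\to(0,\infty)$ with the following properties, where $E_x=\chi^{-1}(x)-x$.*

1. *Almost surely, $x=\chi(\omega)$. At each $x\in\chi(E)$, the tangent cone $T_x$ of $S$ is a $k$-dimensional subspace on which $v$ is positive definite, and $E_x\subset T_x^\perp\cap(\Gamma_x-x)$.*
2. *For every Borel $g\ge0$,*
$$\int_E g\,d\omega=\int_S\int_{E_x}(gJ)(x+y)\,dy\,d\sigma(x).$$
3. *For $\sigma$-almost every $x\in\chi(E)$, we have $\int_{E_x}y\,(fJ)(x+y)\,dy=0$, and there is a linear function $\eta_x$ with $J(x+y)\le e^{\eta_x(y)}$ for almost every $y\in E_x$.*

*Proof.* See Appendix A.1. ∎

Orthogonality of the pools to $S$ appears in Kramkov and Sîrbu (2022). Dworczak and Kolotilin (2024, Appendix B.7) compute the Jacobian when $S$ is a twice continuously differentiable planar curve. For smooth surfaces, bounds like the one in part 3 go back to Heintze and Karcher (1978). Here $S$ is only known to be Lipschitz, and we extract the necessary regularity from optimality.

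Part 3 says that curvature can add volume on only one side of a posterior mean. The next lemma shows that the martingale constraint prevents any use of this extra volume. For $m=1$, it is closely related to Fradelizi's (1999) lower bound on the variance of a log-concave density in terms of its value at the mean.

**Lemma 2 (Centered Pools).** *Let $t\in\mathbb R$ and $\eta\in\mathbb R^m$. Suppose that $0\le\varphi(y)\le e^{\eta\cdot y}$ on $\mathbb R^m$, that $\int(1+|y|^2)\varphi\,dy<\infty$, and that $\int y\varphi\,dy=0$. Then*
$$\int(t-|y|^2)\varphi(y)\,dy\le\int(t-|y|^2)_+\,dy.$$
*Equality requires that $\varphi$ be the indicator of $\{|y|^2<t\}$ almost everywhere and, if $t>0$, that $\eta=0$.*

*Proof.* See Appendix A.2. ∎

The last lemma compares $S$ with a flat surface.

**Lemma 3 (Area Comparison).** *For every 1-Lipschitz graph $S$ and every $R>0$, there is $z\in\{0\}\times\mathbb R^m$ such that*
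$$\int_S\big(R-v(x-z)\big)_+^{1+m/2}\,d\sigma(x)\le\int_{\mathbb R^k}\big(R-|s|^2\big)_+^{1+m/2}\,ds.$$

*Proof.* See Appendix A.3. ∎

The direction of the inequality reflects the indefinite geometry: when $k=1$, an arc of $S$ is no longer than its chord. In higher dimensions, the chord is replaced by the area-maximizing surface of Li (2018), whose area is controlled by a monotonicity formula. These two steps are also those of Chen, Li, Xi, and Xu (2026, Section 4). Our application additionally requires choosing the center $z$ by a fixed-point argument and allowing nonsmooth graphs.

*Proof of Theorem 1.* Translate the prior to have mean zero. Then $A=\mathbb E[v(x)]$ and, by the martingale constraint, $B=-\mathbb E[v(\omega-x)]=\mathbb E\|\omega-x\|^2$.

Take $z$ from Lemma 3 with $R=r^2/a$, and set $t_x=r^2-a\,v(x-z)$. By Lemma 1, for $\sigma$-almost every $x$ we can apply Lemma 2, with $t=t_x/b$, to the function equal to $fJ/M$ on $E_x$ and zero elsewhere. This gives
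$$\int_{E_x}\big(t_x-b\|y\|^2\big)(fJ)(x+y)\,dy\le M\int_{\mathbb R^m}\big(t_x-b|y|^2\big)_+\,dy, \tag{3.3}$$
which also holds when $E_x$ is empty. The right side is a constant multiple of $(t_x)_+^{1+m/2}$. Integrating over $S$ and applying Lemma 3, we obtain
$$r^2-a\,\mathbb E[v(x-z)]-bB\ \le\ M\iint\big(r^2-a|s|^2-b|y|^2\big)_+\,dy\,ds=\frac{2r^2}{N+2}.$$
Finally, $\mathbb E[v(x-z)]=A+v(z)\le A$, because $z\in\{0\}\times\mathbb R^m$. This proves (3.2), and hence (3.1).

Balanced ellipsoids give equality by (2.2). Conversely, equality in (3.1) implies $A,B>0$, so (3.2) is an equality for some $a,b$. Appendix A.4 shows that $\mu$ is then uniform on $\mathcal E(T,a,b,r)$ for some $T$. ∎

## 4 Symmetrization

Theorem 1 uses only the largest value of the density. We now use all of its upper level sets $K_t=\{f>t\}$, $t>0$. An *elliptical rearrangement* of $\mu$ is a prior $\mu^*$ whose upper level sets have the same volumes as the sets $K_t$ and are concentric dilates of one balanced ellipsoid. Revealing the $T$-component is optimal under $\mu^*$, for the same reason as in Section 2. Averaging (2.2) over the level sets gives
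$$G(\mu^*)=\frac{|\det\Lambda|^{1/N}}{(N+2)\,\kappa_N^{2/N}}\int_0^\infty|K_t|^{1+2/N}\,dt,$$
whichever balanced ellipsoid is used.

**Theorem 2 (Symmetrization).** *Suppose that all sets $K_t$ of positive volume have the same centroid, as they do when $\mu$ is centrally symmetric. Then $G(\mu)\ge G(\mu^*)$. Equality holds if and only if $\mu$ is one of its own elliptical rearrangements.*

*Proof.* Place the common centroid at the origin, and let $\mu_t$ be uniform on $K_t$, so that $\mu=\int\mu_t\,|K_t|\,dt$. Let $S$ be optimal for $\mu$. Fix $a,b$ with $a^kb^m=1$, and put $W=(a+b)p_S-bv$. Strong duality gives $aA(\mu)+bB(\mu)=\int W\,d\mu$. Weak duality and (3.2) give
$$\int W\,d\mu_t\ \ge\ aA(\mu_t)+bB(\mu_t)\ \ge\ \frac{N}{N+2}\Big(\frac{|K_t|}{\kappa_N}\Big)^{2/N}. \tag{4.1}$$
Integrating against $|K_t|\,dt$ and taking the infimum over $a,b$ proves the inequality.

If equality holds, the infimum is attained at some $a,b$, and both inequalities in (4.1) bind for almost every $t$ with $|K_t|>0$. By Appendix A.4, the second equality implies that $K_t=\mathcal E(T_t,a,b,r_t)$ up to a null set. The first implies that $S$ is optimal for $\mu_t$. By (2.4), $S$ then contains a neighborhood of the origin in $T_t$. Since $S$ is a graph over $\mathbb R^k$, the subspaces $T_t$ coincide, so the level sets are concentric dilates. The converse follows from the formula for $G(\mu^*)$. ∎

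The assumption on centroids cannot be dropped, even at the cost of a constant factor.

**Example 1.** Let $v(x)=x_1x_2$ and $Q=[-1,0]\times[0,1]$. Let $\mu$ mix the uniform distributions on $\varepsilon Q$ and $Q$ with weights $1-\varepsilon$ and $\varepsilon$. Because $v\le0$ on $Q$, we have $\widehat V(\mu)\le0$. Thus $A\le\varepsilon^2$ and $B\le\varepsilon$, so $G(\mu)\le\varepsilon^{3/2}$. But $K_t=Q$ for $t<\varepsilon$, so $G(\mu^*)\ge\varepsilon/(8\pi)$. Hence $G(\mu)/G(\mu^*)\to0$ as $\varepsilon\to0$. ∎

The dual side of symmetrization is an inequality about convex functions alone.

**Corollary 1 (Extremal Prices).** *Under (2.1), let $p\ge v$ be even and convex. For every convex nonincreasing $\Psi:\mathbb R\to[0,\infty)$ vanishing at $+\infty$,*
$$\int\Psi(2p-v)\,d\omega\le\int\Psi(|\omega|^2)\,d\omega.$$
*The price function $p(s,s')=|s|^2$ gives equality.*

*Proof.* Every such $\Psi$ is a positive mixture of the functions $t\mapsto(R-t)_+$, so it suffices to treat these. Let $K$ be a bounded symmetric set of positive volume. By weak duality and (3.2) with $a=b=1$, the average of $2p-v$ over $K$ is at least the average of $|\omega|^2$ over the centered ball of volume $|K|$. Therefore
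$$\int_K(R-2p+v)\,d\omega\le\int(R-|\omega|^2)_+\,d\omega.$$
Now let $K$ increase to $\{2p-v<R\}$. ∎

## 5 Application: The Rayo–Segal Model

Let $N=2$ and $v(x)=x_1x_2$. Theorem 1 becomes
$$\sqrt{AB}\ \ge\ \frac1{8\pi M},$$
with equality exactly for uniform priors on ellipses of area $1/M$. Here $A-B$ equals the covariance $c=\operatorname{Cov}(\omega_1,\omega_2)$, so we can solve for the value.

**Proposition 1.** *If $f\le M$, then*
$$\frac{c+\sqrt{c^2+(4\pi M)^{-2}}}{2}\ \le\ \widehat V(\mu)-\mathbb E[\omega_1]\,\mathbb E[\omega_2]\ \le\ \frac{c+\sqrt{c^2+\det\Sigma}}{2}.$$
*Over any nonempty class of priors specified by a covariance matrix $\Sigma$ and a density bound $M$, the left side is the infimum and the right side is the maximum.*

The upper bound is Tamura's (2018). The proposition supplies the matching lower bound and shows that knowing the two variances does not improve it.

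*Proof.* The lower bound follows from $A(A-c)\ge(8\pi M)^{-2}$ and $A\ge0$. For any signal and any $t>0$,
$$4\operatorname{Cov}(x_1,x_2)\le\operatorname{Var}(tx_1+x_2/t)\le\operatorname{Var}(t\omega_1+\omega_2/t).$$
Minimizing over $t$ gives the upper bound.

The two bounds show that a nonempty class has $\det\Sigma\ge(4\pi M)^{-2}$. The uniform prior on an ellipse with covariance matrix $\Sigma$ has density $(4\pi\sqrt{\det\Sigma})^{-1}$. It therefore belongs to the class and, by the equality case of Theorem 1, attains the upper bound.

For the infimum, reduce the diagonal entries of $\Sigma$, keeping $c$ fixed, until the determinant equals $(4\pi M)^{-2}$. Let $\omega$ be uniform on the centered ellipse with this covariance matrix. Its gain $A$ equals the lower bound. Restore the first variance by adding to $\omega_1$ an independent, symmetric, three-valued variable $\xi$ with $\Pr(\xi\ne0)=\varepsilon$. The density remains at most $M$. Given any signal about the new state, let $x$ be the induced posterior mean of the original $\omega$. The payoff is
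$$\mathbb E[x_1x_2]+\mathbb E[\xi x_2]\le A+\sqrt{\varepsilon\operatorname{Var}(\xi)}\ \operatorname{ess\,sup}|\omega_2|.$$
The error vanishes as $\varepsilon\to0$ with $\operatorname{Var}(\xi)$ fixed. The new state is bounded, so the same construction then restores the second variance with an arbitrarily small further error. ∎

For uniform priors on convex state spaces, the two bounds are always close.

**Proposition 2.** *If $\mu$ is uniform on a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior, then*
$$\frac{|\Omega|}{8\pi}\ \le\ \sqrt{AB}\ \le\ \frac{|\Omega|}{12\sqrt3}.$$
*The lower bound is attained exactly by ellipses. The upper bound is attained by the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$.*

*Proof.* The lower bound is Theorem 1. Proposition 1 gives $AB\le\frac14\det\Sigma$. Among planar convex sets of given area, triangles maximize the expected squared area of a uniformly random triangle (Campi, Colesanti, and Gronchi, 1999). That expectation equals $\frac32\det\Sigma$, so $\det\Sigma\le|\Omega|^2/108$, with equality for triangles. For the stated triangle, revealing $\omega_1+\omega_2$ gives $x_1=x_2=(\omega_1+\omega_2)/2$ by symmetry. This signal attains the upper bound in Proposition 1. ∎

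The two constants are approximately $0.0398$ and $0.0481$. The area and the first two moments of a convex state space thus locate the value in a narrow interval, with no need to find the optimal curve.

## 6 Concluding remarks

**Insider trading.** In the model of Rochet and Vila (1994), the state consists of the noise traders' order and the asset's value. With a monotone pricing rule, the insider's equilibrium expected profit is our gain $B$ (Kramkov and Xu, 2019; Kramkov and Sîrbu, 2023). If the two variables are uncorrelated and their joint density is at most $M$, Theorem 1 shows that this profit is at least $1/(8\pi M)$.

**Other objectives.** Suppose that $\tilde v-v$ is convex. By Jensen's inequality, the signal that is optimal for $v$ gains at least $A$ over no disclosure under $\tilde v$. Our lower bounds on $A$ therefore extend to such objectives, although they need not remain sharp.

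**Stability.** Theorem 1 identifies the exact minimizers. It does not quantify how close to a balanced ellipsoid a nearly minimizing prior must be. Such an estimate would have to account for the linear maps that preserve $v$, and for the rare distant states used in the proof of Proposition 1.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Write $p=p_S$, and let $U$ be the interior of the convex set $\{p<\infty\}$. Since $\mu$ has a density and $\int p\,d\mu<\infty$, we have $\mu(U)=1$.

At each $\omega\in U$, the supremum defining $p$ is attained, because local boundedness of $p$ forces maximizing sequences to be bounded. Each maximizer $x$ gives a subgradient $2\Lambda x$. Wherever $p$ is differentiable, the maximizer is therefore unique. We call it $\chi(\omega)$.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for almost every $\omega\in U$ there is a linear map $\Theta=\Theta(\omega)$ such that, with $x=\chi(\omega)$,
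$$p(\omega+\xi)=p(\omega)+2\langle x,\xi\rangle+\langle\Theta\xi,\xi\rangle+o(|\xi|^2),$$
and every maximizer at $\omega+\xi$ equals $x+\Theta\xi+o(|\xi|)$. The bilinear form $\langle\Theta\,\cdot,\cdot\rangle$ is symmetric and positive semidefinite. Let $E\subset\{f>0\}$ be a Borel set of full $\mu$-measure on which these expansions and (2.4) hold with $x=\chi(\omega)$.

**Part 1.** Fix $\omega=x+y\in E$ with $x=\chi(\omega)$. The tangent cone $T_x$ consists of the limits $w=\lim w_j/t_j$, where $w_j\in S-x$ and $t_j\downarrow0$. The expansion of the maximizers shows that $\operatorname{range}\Theta\subset T_x$.

Conversely, take such a sequence and any $\xi\in\mathbb R^N$. Expanding the inequality
$$p(\omega+t_j\xi)\ge2\langle x+w_j,\omega+t_j\xi\rangle-v(x+w_j)$$
yields
$$2\langle w,\xi\rangle-\langle\Theta\xi,\xi\rangle\le\liminf_j\frac{v(w_j)-2\langle y,w_j\rangle}{t_j^2}. \tag{A.1}$$
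Since $x-\delta y\in\Gamma_x$, (2.3) bounds the right side by $(1+1/\delta)\,v(w)$.

Taking arbitrary multiples of $\xi\in\ker\Theta$ shows that $w\in(\ker\Theta)^\perp=\operatorname{range}\Theta$. If $w\ne0$, taking a small multiple of a vector $\xi$ with $\langle w,\xi\rangle>0$ shows that $v(w)>0$. Thus $T_x=\operatorname{range}\Theta$ is a subspace on which $v$ is positive definite, and so has dimension at most $k$. It projects onto $\mathbb R^k$ because $u$ is Lipschitz, so its dimension is exactly $k$.

Dividing (2.3) by $t_j$ gives $\langle y,w\rangle\le0$ for all $w\in T_x$. Hence $y\in T_x^\perp$. Finally, $\ker\Theta=T_x^\perp$, so $\Theta$ restricts to a positive definite operator $\Theta_T$ on $T_x$. Define $J(\omega)=\det\Theta_T^{-1}$.

**Part 2.** Let $\phi:E\to\mathbb R^k$ be the first component of $\chi$. It is differentiable relative to $E$, so $E$ splits into countably many Borel sets on each of which $\phi$ is Lipschitz. We apply the coarea formula on each piece. The derivative of $\phi$ has rank $k$, and its level set over $s$ is $x+E_x$, where $x=(s,u(s))$. It remains to compute the Jacobian factor, and we may assume that $u$ is differentiable at $s$.

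Choose orthonormal coordinates $\alpha$ on $T_x$ and $y$ on $T_x^\perp$. The resulting change of coordinates preserves $v$, so $d\omega=d\alpha\,dy$. The derivative of $\chi$ maps $(\alpha,y)$ to $\Theta_T\alpha$. On $T_x$, which is the graph of $Du(s)$, Lebesgue measure in orthonormal coordinates is $\sqrt{\det(I-Du^{\mathsf T}Du)}\,ds=d\sigma$. Hence $d\sigma=\det\Theta_T\,d\alpha$, and the coarea formula reads $d\omega=J\,dy\,d\sigma$.

**Part 3.** The first claim follows from part 2 and $\mathbb E[\omega-x\mid x]=0$. The second is vacuous if $E_x$ is null. Otherwise, $0$ is the mean of a nonzero absolutely continuous measure on $E_x$. The convex set $\Gamma_x-x$ therefore contains a centered ball of some radius $\rho>0$ in $T_x^\perp$. By (2.3),
$$2\rho\,\|w^\perp\|\le v(w)\quad\text{for all }w\in S-x, \tag{A.2}$$
where $w^\perp$ is the component of $w$ in $T_x^\perp$.

Let $e_1,\dots,e_k$ be an orthonormal basis of $T_x$. For each $i$, choose $w_j\in S-x$ and $t_j\downarrow 0$ with $w_j/t_j\to e_i$. By (A.2), the vectors $w_j^\perp/t_j^2$ are bounded. Along a subsequence, $-2\langle y,w_j\rangle/t_j^2$ therefore converges to a linear function $\eta_i(y)$ on $T_x^\perp$.

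For any $y\in E_x$, apply (A.1) at $x+y$ with $\xi=\Theta_T^{-1}e_i$. This gives $\langle\Theta_T^{-1}e_i,e_i\rangle\le1+\eta_i(y)$. Applying $\lambda\le e^{\lambda-1}$ to the eigenvalues of $\Theta_T^{-1}$, we conclude that
$$J(x+y)\le\exp\big(\operatorname{tr}\Theta_T^{-1}-k\big)\le\exp\Big(\sum_i\eta_i(y)\Big).\qquad∎$$

### A.2 Proof of Lemma 2

If $t\le0$ or $\eta=0$, both claims follow by pointwise comparison. Otherwise, rotate coordinates so that $\eta\cdot y=-\lambda_0y_1$ with $\lambda_0>0$. We show that the inequality is then strict.

For $c\ge0$, let $h_c(y)=t+2cy_1-|y|^2$, and let $D_c$ be the ball $\{h_c>0\}$. Define
$$\Phi(c,\lambda)=\int_{D_c}h_c\,e^{-\lambda y_1}dy,\qquad I(c,\lambda)=\int_{D_c}y_1e^{-\lambda y_1}dy.$$
Since $\varphi$ has mean zero, for every $c$,
$$\int(t-|y|^2)\varphi\,dy=\int h_c\,\varphi\,dy\le\Phi(c,\lambda_0).$$
It suffices to find $c$ with $\Phi(c,\lambda_0)<\Phi(0,0)$.

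The origin is interior to $D_c$ and $\partial_\lambda I<0$. Hence $I(c,\lambda)=0$ has a unique solution $\lambda(c)$, which is smooth in $c$ and satisfies $\lambda(0)=0$. As $c$ rises, $D_c$ gains points with $y_1>0$ and loses points with $y_1<0$, so $\lambda(c)$ is strictly increasing. As $c\to\infty$, the sets $D_c\cap\{y_1<0\}$ decrease to the empty set, so $\lambda(c)\to\infty$. Thus $\lambda(c_0)=\lambda_0$ for some $c_0>0$.

Because $\partial_c\Phi=2I$,
$$\frac{d}{dc}\Phi(c,\lambda(c))=-\lambda'(c)\int_{D_c}y_1h_c\,e^{-\lambda(c)y_1}dy.$$
We claim that the integral is positive for $c>0$. Give $D_c$ the probability density proportional to $e^{-\lambda(c)y_1}$, so that $\mathbb E[y_1]=0$, and let $\tau=y_1-c$. Averaging over the sections of the ball, and using its symmetry about $\tau=0$, gives
$$\mathbb E[h_c\mid\tau]=\frac{2}{m+1}(t+c^2-\tau^2),\qquad \mathbb E\big[\tau\mid|\tau|\big]=-|\tau|\tanh(\lambda(c)|\tau|).$$
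Consequently,
$$\mathbb E[y_1h_c]=-\frac{2}{m+1}\operatorname{Cov}(\tau,\tau^2)=\frac{2}{m+1}\operatorname{Cov}\big(|\tau|\tanh(\lambda(c)|\tau|),\ \tau^2\big)>0,$$
since both arguments of the last covariance are strictly increasing in $|\tau|$. Therefore $\Phi(c_0,\lambda_0)<\Phi(0,0)$. ∎

### A.3 Proof of Lemma 3

We prove the following claim, in which $v$ and $\sigma$ are defined on $\mathbb R^d\times\mathbb R^m$ as before.

**Claim.** *For $d\ge2$ and any 1-Lipschitz $u:\mathbb R^d\to\mathbb R^m$ with graph $S$, there is $z=(0,\zeta)$ such that $\sigma\{x\in S:v(x-z)<1\}\le\kappa_d$.*

By scaling, the claim also holds with $1$ and $\kappa_d$ replaced by $R$ and $\kappa_dR^{d/2}$. To deduce the lemma, take $d=k+m+2$ and extend $u$ to be constant in the $m+2$ new variables. Integrating out those variables gives
$$\kappa_{m+2}\int_S\big(R-v(x-z)\big)_+^{1+m/2}d\sigma\le\kappa_dR^{d/2}=\kappa_{m+2}\int_{\mathbb R^k}\big(R-|s|^2\big)_+^{1+m/2}ds.$$

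A smooth graph is *spacelike* if $v$ is positive definite on its tangent spaces. It is *maximal* if its mean curvature also vanishes, or equivalently if the coordinate functions are harmonic in the induced metric. We use the following result.

**Theorem (Li, 2018, Theorem 1.1).** *Let $D\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $g:\partial D\to\mathbb R^m$ be smooth and acausal, as is the case when its Lipschitz constant is less than one. There is a unique smooth maximal graph over $\overline D$ with boundary values $g$. It maximizes area among spacelike graphs with these boundary values.*

In Steps 1 and 2, assume that $u$ is smooth and bounded, with Lipschitz constant less than one.

**Step 1: Choosing the center.** For $\zeta\in\mathbb R^m$, let
$$D_\zeta=\{s:\ |s|^2-|u(s)-\zeta|^2<1\}.$$
This set is bounded and contains the origin. Wherever its defining function is positive, that function has radial derivative at least $2|s|-2|u(s)-\zeta|>0$. Hence $D_\zeta$ is a smooth star-shaped domain that depends smoothly on $\zeta$. Let $w_\zeta:\overline{D_\zeta}\to\mathbb R^m$ define the maximal graph with boundary values $u$. The maximum principle gives $|w_\zeta|\le\sup|u|$.

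The map $\zeta\mapsto w_\zeta(0)$ is continuous. To see this, pull the Euler–Lagrange system of the area functional back to a fixed domain, by diffeomorphisms depending smoothly on $\zeta$. Its linearization at $w_\zeta$ is a symmetric, strongly elliptic system. Up to sign, its quadratic form is given by the second variation formula,
$$\int\big(\|\nabla^\perp n\|^2+|\langle\mathrm{II},n\rangle|^2\big)\,d\sigma,$$
where $n$ is the normal component of the variation and $\mathrm{II}$ is the second fundamental form. This is positive for every nonzero variation of $w_\zeta$ vanishing on the boundary. The linearized Dirichlet problem is therefore invertible in Hölder spaces. The implicit function theorem gives a continuous local family of solutions, which are smooth by elliptic regularity. By uniqueness, they are the maps $w_\zeta$.

Brouwer's theorem now yields $\zeta$ with $w_\zeta(0)=\zeta$. Let $Z$ be the graph of $w_\zeta$, translated by $-z=-(0,\zeta)$. Then the origin is an interior point of $Z$, and $v=1$ on $\partial Z$. By Li's theorem,
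$$\sigma\{x\in S:v(x-z)<1\}\le\sigma(Z).$$

**Step 2: Bounding the area.** On $Z$, harmonicity of the coordinates gives $\Delta v=2d$, so $v<1$ in the interior. Moreover, $\nabla v$ is twice the tangential component of the position vector. Since $v$ is negative definite on normal spaces,
$$|\nabla v|^2\ge4v.$$
Thus $v$ has no critical points where it is positive, and its gradient flow retracts $Z$ onto $\{v\le\varepsilon\}$ for each $\varepsilon\in(0,1)$. These nested compact sets are connected, so their intersection $\{v\le0\}$ is connected. The origin is an isolated point of that intersection, because $Z$ is spacelike. Hence $v>0$ on $Z\setminus\{0\}$.

Let $F(t)=\sigma(Z\cap\{v\le t\})$. It follows that $F(t)/t^{d/2}\to\kappa_d$ as $t\downarrow0$. For $t\in(0,1)$, the divergence theorem and the coarea formula give
$$2d\,F(t)=\int_{\{v=t\}}|\nabla v|\ \ge\ 4t\int_{\{v=t\}}\frac1{|\nabla v|}=4t\,F'(t).$$
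So $F(t)/t^{d/2}$ is nonincreasing, and $\sigma(Z)=F(1)\le\kappa_d$.

**Step 3: General graphs.** Given a 1-Lipschitz $u$, project its values onto the centered ball of radius $j$, mollify at scale $1/j$, and multiply by $1-1/j$. The resulting maps $u_j$ satisfy the assumptions of Steps 1 and 2. Also, $u_j\to u$ locally uniformly and $Du_j\to Du$ almost everywhere. Let $\zeta_j$ be their centers.

If a subsequence of $\zeta_j$ converges, Fatou's lemma proves the claim for its limit. Otherwise $|\zeta_j|\to\infty$, and each $s$ eventually satisfies $|s|^2-|u_j(s)-\zeta_j|^2<1$. Fatou's lemma then gives $\sigma(S)\le\kappa_d$, so any center works. ∎

### A.4 The equality case of Theorem 1

Suppose that $\mu$ has mean zero and that (3.2) is an equality. We show that $\mu$ is uniform on $\mathcal E(T,a,b,r)$ for some $T$. We keep the notation of Appendix A.1.

**Step 1: The pools are balls.** Every inequality in the proof of (3.2) must bind. Thus $v(z)=0$, so $z=0$, and (3.3) is an equality for $\sigma$-almost every $x$. By Lemma 2, for almost every $x\in\chi(E)$, the set $E_x$ agrees up to a null set with
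$$\{y\in T_x^\perp:\ a\,v(x)+b\|y\|^2<r^2\}. \tag{A.3}$$
Almost everywhere on this ball, $fJ=M$ and $J\le1$, so $f=M$ and $J=1$. Since $\Gamma_x$ is closed, $\Gamma_x-x$ contains the whole ball. Discard from $E$ the null set of states that do not lie in such a ball around their posterior mean.

**Step 2: Shrinking the pools.** Let $\mu'$ be $\mu$ conditioned on
$$E'=\{x+y\in E:\ a\,v(x)+4b\|y\|^2<r^2\},\qquad\text{where }x=\chi(x+y).$$
This halves the radius of every pool. Hence $\mu'$ has density $2^mM$ on $E'$, the distribution of $\chi(\omega)$ is unchanged, and $\chi(\omega)$ remains the posterior mean. This signal has value $\int p\,d\mu'$, so it remains optimal. Therefore $\mu'$ has mean zero and gains $A$ and $B/4$. By (3.2), it minimizes $aA+4bB$ among priors with density at most $2^mM$.

Put $W=(a+4b)p-4bv$. For any prior $\nu$ in this class, weak duality gives
$$aA(\nu)+4bB(\nu)\le\int W\,d\nu-a\,v(\mathbb E_\nu[\omega]),$$
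with equality at $\mu'$. Apply this inequality to $(1-\varepsilon)\mu'+\varepsilon\nu$. The last term is $O(\varepsilon^2)$, so letting $\varepsilon\downarrow0$ yields $\int W\,d\nu\ge\int W\,d\mu'$. Moving mass from $E'$ to its complement thus cannot lower the average of $W$. Consequently, for some number $R$, we have $W\le R$ almost everywhere on $E'$ and $W\ge R$ almost everywhere outside it.

On the ball (A.3),
$$W(x+y)=a\,v(x)+2a\langle x,y\rangle+4b\|y\|^2.$$
For almost every pool, continuity forces $W=R$ on the sphere of half the radius. Comparing $y$ with $-y$ on that sphere gives $R=r^2$ and $\langle x,y\rangle=0$ for all $y\in T_x^\perp$. It follows that $E'$ agrees up to a null set with the open set
$$O=\{\omega\in U:\ W(\omega)<r^2\}.$$

**Step 3: Prices are homogeneous.** At almost every $\omega=x+y\in O$,
$$\omega\cdot\nabla p(\omega)=2\langle x,x+y\rangle=2v(x)=2p(\omega).$$
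Since $p$ is locally Lipschitz, $p(t\omega)/t^2$ is locally constant in $t>0$ while $t\omega\in O$. This holds on almost every ray by Fubini's theorem, and then on every ray by continuity. The same is true of $W(t\omega)/t^2$.

The origin lies in $U$, being the mean of $\mu$. For $\omega\in O$, the segment from $\omega$ to the origin therefore lies in $U$. It cannot leave $O$, because $t^2W(\omega)\le\max\{W(\omega),0\}<r^2$. Hence
$$t\omega\in O\quad\text{and}\quad p(t\omega)=t^2p(\omega)\qquad\text{for all }\omega\in O,\ t\in(0,1]. \tag{A.4}$$

**Step 4: The signal is linear.** Choose $\omega\in O$ such that $\omega/j\in E$ for every integer $j\ge1$. Almost every point of $O$ has this property. Put $x=\chi(\omega)$ and $T=T_x$. By (A.4), $\chi(\omega/j)=x/j$ and $\Theta(\omega/j)=\Theta(\omega)$, so $T_{x/j}=T$.

The radii of the balls (A.3) at $x/j$ converge to $\rho=r/\sqrt b$. Applying (A.2) at $x/j$ and passing to the limit gives
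$$2\rho\,\|Px'\|\le v(x')\quad\text{for all }x'\in S,$$
where $P$ is the projection onto $T^\perp$ along $T$. For any $\omega'\in O$ at which $p$ is differentiable, substitute $x'=\chi(t\omega')=t\chi(\omega')$. Dividing by $t$ and letting $t\downarrow0$ gives $P\chi(\omega')=0$.

Thus $\chi$ takes values in $T$ on $O$, and so does its derivative $\Theta$. Almost every pool meets $O$. For almost every posterior mean $x'$, we therefore have $x'\in T$ and $T_{x'}=T$. By Step 1, $\mu$ is concentrated on $\mathcal E(T,a,b,r)$. This ellipsoid has volume $1/M$ and $f\le M$, so $\mu$ is uniform on it. ∎
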